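\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Ld}{{\bf L^2}}
\newcommand{\Real}{{\rm Real}}
\newcommand{\SA}{{\cal S}_A}
\newcommand{\BA}{{\cal B}_A}

\title{Stable Inversion of Phase Harmonic Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial averaging makes a signal representation invariant to translations,
usually at the cost of its invertibility. Mallat, Zhang and Rochette proved
that phase harmonics of wavelet coefficients are bi-Lipschitz before
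averaging, and observed numerically that some signals can be recovered from
their averaged correlations. We replace their sufficient condition on the
phase filter by a necessary and sufficient one, with exact constants. We then
prove that stable invertibility survives the averaging. For one-dimensional
signals of compact support and non-zero mean, the autocorrelation of
rectified wavelet coefficients has a Lipschitz inverse modulo translations,
with a loss of exactly two derivatives. If all scales are kept, an explicit
formula recovers every compactly supported one-dimensional signal, and it
extends to images. Finally, $P$ fixed correlations specify signals of
compact support, unit mean and bounded variation with an error
$O(P^{-1}\log^5 P)$, which is optimal up to the logarithm.

\medskip\noindent
{\it Keywords:} phase harmonics, wavelets, rectifiers, invariants,
compressive sensing.
\end{abstract}

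\section{Introduction}

Correlations between the channels of a convolutional network are used to
model textures and physical fields. They are averaged over all positions, and
yet they may retain enough information to reproduce parts of the observed
signal \citep{BZM}. How much do they remember, and how stably?

Phase harmonics give a mathematical setting for this question. \citet{MZR}
showed that a rectified layer can be written $U=HW$, where $W$ is a complex
filter bank and $H$ applies a filter $h$ to the phase. Their main theorem
states that $H$, and hence $U$, is bi-Lipschitz if $h'$ is square integrable
and $\widehat h(1)\neq0$. For the autocorrelation matrix $Cx$ of $Ux$ they
only obtain an upper Lipschitz bound. The recovery of $x$ from $Cx$ is
supported by numerical experiments.

Later stability results also concern coefficients which are not averaged.
For a rectifier, the upper constant of $H$ was lowered to $1/2$ by
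\citet{ZM}. Finite rectified layers are studied in \citep{Puth,FH}, and their
best condition number is $\sqrt2$ \citep{XZ}. Inversion results are available
for other invariants. Triple correlations determine compactly supported
signals \citep{YI}, and norms of Gabor coefficients determine generic sums of
Diracs \citep{PHIH}. In finite dimension one can design complete invariants
which are Lipschitz \citep{CCC} or bi-Lipschitz \citep{CIM}. We know of no
earlier proof that phase harmonic correlations are injective.

The main result of this paper carries the bi-Lipschitz theorem from $U$ to
$C$. Let $x^\circ$ be the signal $x$ centered at its centroid and multiplied
by $|\int x|$, so that it has the same homogeneity as $Cx$. In one dimension,
with a rectifier and a finite maximum scale, Theorem \ref{main} proves that
\[
K^{-1}\|x^\circ-y^\circ\|_{-2}\le\|Cx-Cy\|_{2,2}\le K\|x^\circ-y^\circ\| .
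\]
Here $\|\cdot\|_{2,2}$ is the spectral norm and $\|\cdot\|_{-2}$ is a Besov
type norm of order $-2$. This order cannot be improved. The inequality is
uniform over infinite-dimensional classes of compactly supported signals with
non-zero mean, and it requires neither sparsity nor regularity.

The proof relies on frequency transposition, a notion introduced in
\citep{MZR}. Over the support of $x$, a coarse wavelet coefficient is a
slightly deformed plane wave. Correlations with its harmonics are thus
deformed Fourier coefficients. This is related to the invariants
$\widehat x_1^{\,p-k}\,\widehat x_k$ over $\Z/p\Z$ discussed in \citep{CCC},
where a low frequency serves as a phase reference. In our case the
deformation depends on the unknown signal, and it is removed by a contraction
argument.

Section \ref{harm} computes the exact Lipschitz constants of $H$ and
characterises the phase filters for which $U$ is bi-Lipschitz. Section
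\ref{wave} gives two wavelet estimates. Section \ref{inv} proves the main
theorem, its optimality, and an inversion formula in any dimension. For
images we prove uniqueness but no stability bound. Section \ref{comp}
establishes a compressive approximation property of the kind observed in
\citep{MZR}.

\medskip\noindent
{\bf Notations:} Signals are real. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are
those of $\Ld$ and $\bf L^1$, and ${\bf H}^s$ is a Sobolev space. We set
$\widehat x(\om)=\int x(u)e^{-i\om\cdot u}du$ and $\mu_x=\int x$. The phase of
$z\in\C$ is $\varphi(z)$ and its conjugate is $z^*$. The letter $K$ denotes
constants which may change from line to line.

\section{Phase Harmonics}
\label{harm}

Section \ref{defs} recalls the representation of \citet{MZR}. Section
\ref{exact} gives the sharp form of their bi-Lipschitz theorem.

\subsection{Phase Filters and Autocorrelations}
\label{defs}

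A phase filter is a real $2\pi$ periodic function $h\neq0$, with Fourier
coefficients $\widehat h(k)$ and $\|h\|^2=\sum_k|\widehat h(k)|^2<\infty$. We
write $\|h'\|^2=\sum_kk^2|\widehat h(k)|^2$, which may be infinite. Given
filters $\{\psi_\la\}_{\la\in\Lambda}$ over $\R^d$, let
\[
Wx(u,\la)=x\star\psi_\la(u),\qquad Hz(\alpha)=|z|\,h(\alpha-\varphi(z)),
\qquad U=HW .
\]
We always assume that $S(\om)=\sum_\la|\widehat\psi_\la(\om)|^2$ satisfies
\begin{equation}
\label{LP}
(1-\eta)^2\le\tfrac12\big(S(\om)+S(-\om)\big)\le(1+\eta)^2
\end{equation}
almost everywhere, with $0\le\eta<1$. Then
$(1-\eta)\|x\|\le\|Wx\|\le(1+\eta)\|x\|$.

A positively homogeneous non-linearity $\rho$ applied to
$\Real(e^{-i\alpha}x\star\psi_\la)$ corresponds to
$h(\alpha)=\rho(\cos\alpha)$. For the rectifier $\rho(a)=\max(a,0)$ we have
$\widehat h(\pm1)=1/4$, the other odd coefficients vanish, and
$|\widehat h(k)|=1/(\pi|k^2-1|)$ for even $k$.

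The harmonics of $z$ are $[z]^k=|z|e^{ik\varphi(z)}$. The Fourier
coefficients of $Hz$ are $\widehat h(k)[z]^{-k}$. In this Fourier basis, the
autocorrelation $Cx=\int Ux(u,\cdot)\,Ux(u,\cdot)^t\,du$ has entries
\[
\widehat Cx(\la,k,\la',k')=\widehat h(k)\,\widehat h(k')^*
\int[x\star\psi_\la]^{-k}\,[x\star\psi_{\la'}]^{k'}\,du .
\]
Its spectral norm is its operator norm over $\ell^2(\Lambda\times\Z)$. Our
recovery results only use the entries
\begin{equation}
\label{entries}
\widehat Cx(\la,-1,\nu,-k)=\widehat h(-1)\,\widehat h(k)\,c_x(\la,\nu,k),
\qquad c_x(\la,\nu,k)=\int x\star\psi_\la\;[x\star\psi_\nu]^{-k}\,du,
\end{equation}
where $k$ is even.

\subsection{Exact Bi-Lipschitz Bounds}
\label{exact}

The bounds on $H$ in Section 2.4 of \citep{MZR} are $\sqrt2\,|\widehat h(1)|$
and $\kappa=(|\widehat h(0)|^2+\|h'\|^2)^{1/2}$. The following theorem finds
the optimal ones, with the usual separation of radial and angular distances
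on a cone.

\begin{theorem}
\label{sharp}
Let $F_h(\theta)=\sum_k|\widehat h(k)|^2\sin^2(k\theta/2)/\sin^2(\theta/2)$.
The infimum and supremum of $\|Hz-Hz'\|/|z-z'|$ over $z\ne z'$ are
\[
a_h=\inf_{0<\theta\le\pi}F_h(\theta)^{1/2}
\qquad\mbox{and}\qquad b_h=\max(\|h\|,\|h'\|).
\]
Moreover $a_h>0$ if and only if $\gcd\{k:\widehat h(k)\ne0\}=1$.
\end{theorem}

{\it Proof:} If $z,z'$ have moduli $r,r'$ and make an angle
$\theta\in[0,\pi]$ then
\begin{align*}
\|Hz-Hz'\|^2&=\|h\|^2(r-r')^2+4rr'\sum_k|\widehat h(k)|^2\sin^2(k\theta/2),\\
|z-z'|^2&=(r-r')^2+4rr'\sin^2(\theta/2).
\end{align*}
The quotient is a convex combination of $\|h\|^2$ and $F_h(\theta)$. It
equals the former if $z'=0$ and the latter if $r=r'$. Since
$F_h(\pi)\le\|h\|^2$, we obtain $a_h$. The inequality
$|\sin(k\theta/2)|\le|k|\sin(\theta/2)$ and Fatou's lemma give
$\sup F_h=\lim_{\theta\to0}F_h(\theta)=\|h'\|^2$, and hence $b_h$.

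If $h$ is constant then $a_h$ and the gcd are both zero. Otherwise $F_h$ is
continuous over $(0,\pi]$ with a non-zero limit at $0$. Thus $a_h=0$ exactly
when some $\theta\in(0,\pi]$ satisfies $k\theta\in2\pi\Z$ whenever
$\widehat h(k)\neq0$. This means that the gcd is at least $2$. $\Box$

\medskip
For a rectifier we find the known values $\sqrt2/4$ and $1/2$. The first
harmonic is however not needed: $h(\alpha)=\cos2\alpha+\cos3\alpha$ has
$\widehat h(1)=0$ and $a_h^2=3/8$. The next corollary shows that these
constants remain sharp over the range of an analytic filter bank.

\begin{corollary}
\label{corU}
For all $x,y\in\Ld(\R^d)$ with $x\neq y$,
\[
a_h(1-\eta)\|x-y\|\le\|Ux-Uy\|\le b_h(1+\eta)\|x-y\| .
\]
If ${\rm ess\,inf}\,S=0$ then the best lower constant is at most
$a_h(1+\eta)$ and the best upper constant is at least $b_h(1-\eta)$. In this
case $U$ is bi-Lipschitz if and only if $\|h'\|<\infty$ and
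$\gcd\{k:\widehat h(k)\ne0\}=1$.
\end{corollary}

{\it Proof:} The inequalities follow from Theorem \ref{sharp} and (\ref{LP}).
For $0<\epsilon<(1-\eta)^2$, choose a complex $f$ with $\|f\|^2=1/2$ and
$\widehat f$ supported in $\Sigma=\{\om:S(-\om)\le\epsilon\}$. By (\ref{LP}),
$\Sigma\cap-\Sigma$ has measure zero. The real signals $x_z=zf+z^*f^*$ thus
satisfy $\|x_z-x_{z'}\|=|z-z'|$. Moreover $\|Wf^*\|^2\le\epsilon$, and
$\|Wf\|^2+\|Wf^*\|^2$ lies between $(1-\eta)^2$ and $(1+\eta)^2$.

Since $H$ is continuous and positively homogeneous, for each $\delta>0$ there
is $K_\delta$ such that $\|H(w+w')-Hw\|\le\delta|w|+K_\delta|w'|$. Hence
$\|Ux_z-H(zWf)\|\to0$ when $\epsilon\to0$, and
\[
\|Ux_z-Ux_{z'}\|=\|Hz-Hz'\|\,\|Wf\|+o(1).
\]
We conclude by optimizing over $(z,z')$. $\Box$

\medskip
The condition on $S$ holds for both wavelet families of \citep{MZR}. Their
low-pass filter tends to zero at infinity, and their wavelets all vanish over
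a half line in one dimension, or over a cone in two dimensions.

\section{Wavelet Transforms}
\label{wave}

Section \ref{fine} specifies the wavelets and shows that fine scales control a
compactly supported signal. Section \ref{coarse} shows that coarse scales are
nearly plane waves.

\subsection{Fine Scales and Besov Norms}
\label{fine}

Let $\psi\in{\bf L^1}(\R^d)$ have a Fourier transform $\widehat\psi\ge0$
supported in $\{|\om|\le\beta\}$. We suppose that its centroid
$\xi=\int\om\,\widehat\psi/\int\widehat\psi$ is non-zero, and choose the unit
of length so that $|\xi|=1$. At each scale $2^{j/Q}$, with $j\le J$ an
integer, finitely many rotations $r$ define
\[
\psi_\la(u)=|\la|^d\,\psi(|\la|\,r^{-1}u),\qquad\la=2^{-j/Q}r\xi .
\]
Here $0\le J\le\infty$, and a Gaussian low-pass filter $\psi_0$ is added if
$J<\infty$. We assume that for each $\om\neq0$, one of the
$\widehat\psi_\la$ with $j\in\Z$ is non-zero at $\om$ or at $-\om$. If $d=1$
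we also assume that $\widehat\psi$ is ${\bf C}^\infty$ and vanishes for
$\om\le0$. The bump wavelets and steerable bump wavelets of \citep{MZR} have
these properties.

In the rest of this subsection $d=1$. By continuity and dilation, there is
$0<c<1$ such that
\begin{equation}
\label{cover}
\forall\om\ge1/c~,~~\exists\la\in\Lambda\cap[c\,\om,\om/c]~~\mbox{with}~~
\widehat\psi_\la(\om)\ge c .
\end{equation}
We measure errors with a wavelet version of the Besov norm of
$B^{-p}_{2,\infty}$:
\[
\|v\|_{-p}=\sup_{\la\in\Lambda,\ \la\ge1}\la^{-p}\,\|v\star\psi_\la\| .
\]
In any dimension we also write
$q(v)=|\widehat v(0)|+\sup_{|\om|\le\beta}|\nabla^2\widehat v(\om)|$.

\begin{lemma}
\label{normlem}
For each $T$ there is $K$ such that, if $v\in\Ld(\R)$ is supported in $[-T,T]$,
\begin{gather}
q(v)\le K\|v\|_{-2},\label{qv}\\
|v\star\psi_\la(u)|\le K\la^{-1}u^{-2}\|v\|_{-2}
\quad\mbox{for $\la\ge1$ and $|u|\ge2T+2$},\label{tail}\\
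\int_{|\om|\le B}|\widehat v|^2\le K\|v\|_{-2}^2
+K\sum_{1\le\la\le B/c}\|v\star\psi_\la\|^2
\quad\mbox{for $B\le\infty$}.\label{band}
\end{gather}
\end{lemma}

{\it Proof:} We first prove that $\|v\|_{{\bf H}^{-3}}\le K\|v\|_{-2}$. Since
$v$ is real, (\ref{cover}) gives
\[
\int_{|\om|\ge1/c}\frac{|\widehat v(\om)|^2}{(1+\om^2)^3}\,d\om\le
K\sum_{\la\ge1}\la^{-6}\|v\star\psi_\la\|^2\le K\|v\|_{-2}^2 .
\]
If the claim failed, there would be $v_n$ supported in $[-T,T]$ with
$\|v_n\|_{{\bf H}^{-3}}=1$ and $\|v_n\|_{-2}\to0$. The entire functions
$\widehat v_n$ are locally uniformly bounded, so a subsequence converges
locally uniformly. The limit is entire, vanishes for real $|\om|\ge1/c$, and
is non-zero over $[-1/c,1/c]$. This is impossible.

It follows that $|\int v\phi|\le K\|v\|_{-2}\|\phi\|_{{\bf C}^3[-T-1,T+1]}$.
Taking $\phi(t)=t^ne^{-i\om t}$ gives (\ref{qv}). Taking
$\phi(t)=\psi_\la(u-t)$ gives (\ref{tail}), because
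$|\psi_\la^{(n)}(t)|\le K\la^{n+1}|\la t|^{-5}$ for $n\le3$. For (\ref{band}),
use the ${\bf H}^{-3}$ bound when $|\om|\le1/c$ and (\ref{cover}) otherwise.
$\Box$

\subsection{Coarse Scales and Plane Waves}
\label{coarse}

The next lemma holds in any dimension. Its error is of second order because
the signal is centered in space and $\nu$ is the centroid of
$\widehat\psi_\nu$.

\begin{lemma}
\label{plane}
Let $v\in\Ld(\R^d)$ have a compact support and $\int u\,v(u)\,du=0$. For
$0<|\nu|\le1$,
\[
v\star\psi_\nu(u)=\psi_\nu(0)\,e^{i\nu\cdot u}\big(\mu_v+E_\nu v(u)\big),
\]
where $E_\nu$ is linear. The function $E_\nu v$ and its derivatives of order
$1$ and $2$ are bounded by $K|\nu|^2(1+|u|^2)\,q(v)$, where $K$ only depends
on $\psi$.
\end{lemma}

{\it Proof:} The probability density
$p_\nu=\widehat\psi_\nu/\int\widehat\psi_\nu$ has mean $\nu$ and is supported
in $\{|\om|\le\beta|\nu|\}$. Fourier inversion gives
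$v\star\psi_\nu(u)=\psi_\nu(0)\int\widehat v(\om)e^{i\om\cdot u}p_\nu(\om)\,d\om$.
With $t=(\om-\nu)\cdot u$ we have $\int t\,p_\nu\,d\om=0$, so
\[
E_\nu v(u)=\int\Big((\widehat v(\om)-\widehat v(0))\,e^{it}
+\widehat v(0)\,(e^{it}-1-it)\Big)p_\nu(\om)\,d\om .
\]
Since $\nabla\widehat v(0)=0$, we have
$|\widehat v(\om)-\widehat v(0)|\le K|\nu|^2q(v)$. The function $e^{it}-1-it$
and its first two derivatives in $u$ are bounded by $K|\nu|^2(1+|u|^2)$.
$\Box$

\paragraph{Centered signals}
If $x$ has a compact support and $\mu_x\ne0$, we define
\[
x^\circ(u)=|\mu_x|\,x(u+\bar u_x)\qquad\mbox{with}\qquad
\bar u_x=\mu_x^{-1}\int u\,x(u)\,du .
\]
Since $\int x^\circ=|\mu_x|\mu_x$, we have $x^\circ=y^\circ$ if and only if $y$
is a translation of $x$. Let $X=x^\circ$. Lemma \ref{plane} and translation
invariance give, for even $k$,
\begin{equation}
\label{Zx}
\frac{c_x(\la,\nu,k)}{\psi_\nu(0)}=\int X\star\psi_\la\;[Z_x]^{-k}\,du,
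\qquad Z_x(u)=e^{i\nu\cdot u}\big(1+E_\nu(X/\mu_X)(u)\big).
\end{equation}
Observe that $|Z_x|\le\|x\|_1/|\mu_x|$, because $|\psi_\nu|\le\psi_\nu(0)$.

\section{Inversion of Phase Harmonic Correlations}
\label{inv}

Section \ref{bil} proves the bi-Lipschitz bounds on $C$ in one dimension, and
Section \ref{opt} shows that their loss of derivatives is optimal. Section
\ref{formula} inverts $C$ explicitly when $J=\infty$.

\subsection{Bi-Lipschitz Continuity for Spectral Norms}
\label{bil}

Let $d=1$ and $A\ge3$. We write $\SA$ for the set of signals $x\neq0$ which
vanish outside an interval of length $A$ and satisfy $\|x\|\le A|\mu_x|$. Any
compactly supported $x\in\Ld(\R)$ with $\mu_x\neq0$ belongs to some $\SA$. If
$x\in\SA$ then $\|x\|_1\le A^{3/2}|\mu_x|$, so $x^\circ$ is supported in
$[-T,T]$ with $T=A^3$.

For $x,y\in\SA$ and $\la\ge1$, let
\[
X=x^\circ,\quad Y=y^\circ,\quad v=X-Y,\quad g_\la=v\star\psi_\la,\quad
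\ell_\la=|\mu_Y|^{-1}\int(1+u^2)\,|Y\star\psi_\la|\,du .
\]
We have $\ell_\la\le K$, because $\int(1+u^2)|\psi_\la|$ is bounded for
$\la\ge1$. Each trigonometric polynomial
$\Psi(t)=\sum_{k\ {\rm even}}\gamma_k\,e^{-ik\nu t}$ defines a linear
combination of correlations
\[
D_\la(\Psi)=\psi_\nu(0)^{-1}\sum_k\gamma_k\,
\big(c_x(\la,\nu,k)-c_y(\la,\nu,k)\big).
\]
Norms of such polynomials are computed over one period $\pi/\nu$, for the
measure $dt$. The following lemma constructs a polynomial which detects
$g_\la$. The freedom to perturb it is used in Section \ref{comp}.

\begin{lemma}
\label{test}
There are $K,M\ge1$, depending only on $(A,\psi,Q)$, with the following
property. Let $R\ge2T+2$ and $\nu\in\Lambda$ with $0<\nu\le(KR^2)^{-1}$. For
all $x,y\in\SA$ and $\la\ge1$ there is a polynomial $\Phi$ of the above form,
with frequencies $|k\nu|\le M\la$ and
\begin{equation}
\label{Phinorm}
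\|\Phi\|_{{\bf H}^2}+\la^2\|\Phi\|\le K,
\end{equation}
such that any $\Psi$ with $\|\Psi-\Phi\|_{{\bf C}^1}\le1$ satisfies
\begin{equation}
\label{key}
\la^{-2}\|g_\la\|\le2|D_\la(\Psi)|+3\|g_\la\|_1\|\Psi-\Phi\|_\infty
+K\Big(\frac1{\la R}+\nu\,\ell_\la\Big)\|v\|_{-2}.
\end{equation}
\end{lemma}

{\it Proof:} We write $g=g_\la$. If $g=0$ we take $\Phi=0$, so suppose that
$g\neq0$.

We first use the coarse phase as a coordinate. Since $q(X/\mu_X)\le K$, Lemma
\ref{plane} shows that $e=E_\nu(X/\mu_X)$ has a ${\bf C}^2$ norm at most
$K\nu^2R^2$ over $I=[-2R,2R]$. If $\nu R^2$ is small enough then, over $I$,
\[
Z_x=\sigma\,\exp(i\nu\tau),\qquad\sigma=|1+e|,\qquad
\tau(u)=u+\nu^{-1}\,{\rm Im}\log(1+e(u)),
\]
where $\sigma-1$ and $\tau(u)-u$ have ${\bf C}^2$ norms at most $1/2$. In
particular $\tau$ is a diffeomorphism from $I$ onto an interval shorter than
$\pi/\nu$.

We now construct $\Phi$. Let $0\le\chi\le1$ be equal to $1$ over $[-R,R]$ and
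supported in the interior of $I$, with a ${\bf C}^2$ norm bounded
independently of $R$. Define $\phi=\chi\,g^*/(\la^2\|g\|)$. Since $\widehat g$
is supported in $[0,\beta\la]$, we have
$\|\phi\|_{{\bf H}^2}+\la^2\|\phi\|\le K$. Moreover, by (\ref{tail}),
\[
\int g\,\phi\ \ge\ \la^{-2}\big(\|g\|-\|g\,1_{|u|>R}\|\big)\ \ge\
\la^{-2}\|g\|-\frac K{\la R}\|v\|_{-2}.
\]
Let $\Phi_0$ be the $\pi/\nu$ periodic function equal to
$(\phi/\sigma)\circ\tau^{-1}$ over $\tau(I)$ and to $0$ over the rest of a
period. The bounds on $\sigma$ and $\tau$ imply that $\Phi_0$ satisfies
(\ref{Phinorm}). So does the restriction $\Phi$ of its Fourier series to
$|k\nu|\le M\la$, and $\|\Phi-\Phi_0\|\le K(M\la)^{-2}$. We choose $M$ large
enough so that $\sigma\,(\Phi-\Phi_0)\circ\tau$ has an $\Ld(I)$ norm at most
$\la^{-2}/2$. Since $\sigma\,\Phi_0\circ\tau=\phi$, we get
\begin{equation}
\label{lower}
\Big|\int_Ig\,\sigma\,\Psi\circ\tau\Big|\ \ge\ \frac{\|g\|}{2\la^2}
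-\frac32\|g\|_1\|\Psi-\Phi\|_\infty-\frac K{\la R}\|v\|_{-2}.
\end{equation}

It remains to compare this integral with $D_\la(\Psi)$. The period is larger
than $1$, so (\ref{Phinorm}) and the Sobolev embedding give
$\|\Psi\|_{{\bf C}^1}\le K$. The function
\[
G(z)=\sum_k\gamma_k[z]^{-k}=|z|\,\Psi(\varphi(z)/\nu)
\]
thus satisfies $|G(z)|\le K|z|$. Its gradient in polar coordinates shows that
it is Lipschitz with constant $K/\nu$. By (\ref{Zx}),
\[
D_\la(\Psi)=\int_Ig\,\sigma\,\Psi\circ\tau+\int_{\R\setminus I}g\,G(Z_x)
+\int Y\star\psi_\la\,\big(G(Z_x)-G(Z_y)\big).
\]
The second integral is bounded by $K(\la R)^{-1}\|v\|_{-2}$, because of
(\ref{tail}). For the third one, observe that
$\mu_Y(X/\mu_X-Y/\mu_Y)=v-\mu_v\,X/\mu_X$. Lemma \ref{plane} and (\ref{qv})
then give
\[
|Z_x(u)-Z_y(u)|\le K\,|\mu_Y|^{-1}\,\nu^2\,(1+u^2)\,\|v\|_{-2},
\]
so this integral is bounded by $K\nu\,\ell_\la\|v\|_{-2}$. Together with
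(\ref{lower}), this proves (\ref{key}). $\Box$

\medskip
Harmonics amplify errors on the coarse phase by $1/\nu$, but these errors are
of order $\nu^2$. The main theorem uses the remaining factor $\nu$ as a
contraction.

\begin{theorem}
\label{main}
Suppose that $\|h'\|<\infty$, $\widehat h(1)\ne0$ and
$\inf_{k\ {\rm even}}(1+k^2)|\widehat h(k)|>0$, which holds for a rectifier.
For each $A\geq3$ there exist $J_0$ and $K$ such that, for $J_0\le J\le\infty$
and all $x,y\in\SA$,
\begin{equation}
\label{bilip}
K^{-1}\,\|x^\circ-y^\circ\|_{-2}\ \le\ \|Cx-Cy\|_{2,2}\ \le\
K\inf_{t\in\R}\|x^\circ-y^\circ(\cdot-t)\| .
\end{equation}
In particular $Cx=Cy$ if and only if $y$ is a translation of $x$.
\end{theorem}

{\it Proof:} We fix $R$ large and then $\nu=2^{-J_0/Q}$ small, so that Lemma
\ref{test} applies and the last term of (\ref{key}) is at most
$\|v\|_{-2}/2$. We take $\Psi=\Phi$. By (\ref{Phinorm}), its coefficients
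satisfy $\sum_k(1+k^2)^2|\gamma_k|^2\le K\nu^{-3}$. The $\ell^2$ norm of a row
of a matrix is at most its spectral norm, so (\ref{entries}) implies
\[
|D_\la(\Phi)|\le\frac{\|Cx-Cy\|_{2,2}}{\psi_\nu(0)\,|\widehat h(1)|}
\Big(\sum_{k\ {\rm even}}\frac{|\gamma_k|^2}{|\widehat h(k)|^2}\Big)^{1/2}
\le K\nu^{-5/2}\,\|Cx-Cy\|_{2,2}.
\]
The supremum of (\ref{key}) over $\la\ge1$ gives
$\|v\|_{-2}\le K\nu^{-5/2}\|Cx-Cy\|_{2,2}+\|v\|_{-2}/2$. Since $\|v\|_{-2}$ is
finite, this proves the lower bound.

For the upper bound, translate $x$ and $y$ arbitrarily and now set
$X=|\mu_x|x$ and $Y=|\mu_y|y$. We may suppose that $|\mu_x|\ge|\mu_y|$. As in
\citep{MZR}, the Cauchy-Schwarz inequality gives
\[
\|Cx-Cy\|_{2,2}\le\|Ux-Uy\|\,(\|Ux\|+\|Uy\|)\le K|\mu_x|\,\|x-y\| .
\]
We conclude with $|\mu_x|\,\|x-y\|\le\|X-Y\|+A(\mu_x^2-\mu_y^2)$ and
$\mu_x^2-\mu_y^2\le\|X-Y\|_1\le\sqrt{2A}\,\|X-Y\|$. $\Box$

\medskip
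This settles the case of all homogeneous non-linearities
$\rho(a)=\gamma|a|+\gamma'a$. The theorem applies if $\gamma\gamma'\ne0$, and
otherwise $C(-x)=Cx$. The proof gives no numerical value of $J_0$, because
Lemma \ref{normlem} uses compactness.

At a finite resolution, both sides of (\ref{bilip}) can be measured in $\Ld$.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, let $x,y\in\SA$ be linear
interpolations of samples over $N^{-1}\Z$, with $N\geq1$, and let
$\Delta=\inf_t\|x^\circ-y^\circ(\cdot-t)\|$. For a constant $K$ independent
of $N$,
\[
K^{-1}N^{-2}\,\Delta\le\|Cx-Cy\|_{2,2}\le K\,\Delta .
\]
\end{corollary}

{\it Proof:} The function $v=x^\circ-y^\circ$ is continuous and piecewise
affine. Its knots $u_n$ form the union of two translations of $N^{-1}\Z$.
Each knot borders an interval $[u_n,u_{n+1}]$ of length at least $1/(2N)$, so
$\sum_nv(u_n)^2\le KN\|v\|^2$. For $0<t\le1/N$ we write
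\[
v(\cdot+t)-v=\sum_n(v'\,1_{[u_n,u_{n+1}]})\star1_{[-t,0]} .
\]
At most four terms are non-zero at any point, and each has a norm at most
$\sqrt t\,|v(u_{n+1})-v(u_n)|$. Hence $\|v(\cdot+t)-v\|^2\le KNt\|v\|^2$. If
$|\om|\ge B\ge2N$, the average of $|e^{i\om t}-1|^2$ over $t\in[0,2/B]$ is at
least $1$. Thus $\int_{|\om|\ge B}|\widehat v|^2\le KNB^{-1}\|v\|^2$. Choosing
for $B$ a large multiple of $N$ in (\ref{band}) gives
$\|v\|\le KN^2\|v\|_{-2}$, and we apply (\ref{bilip}). $\Box$

\subsection{Loss of Derivatives}
\label{opt}

The two derivatives lost in (\ref{bilip}) come from the decay of the
rectifier harmonics. The following proposition proves that no other entries
of $Cx$ can compensate for it.

\begin{proposition}
For a rectifier, any $J$, any $A\ge3$ and any $p<2$, there is no $K$ such that
$\|x^\circ-y^\circ\|_{-p}\le K\|Cx-Cy\|_{2,2}$ for all $x,y\in\SA$.
\end{proposition}

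{\it Proof:} Fix an even ${\bf C}^\infty$ function $x\ge0$ supported in
$[-1/2,1/2]$, with $\mu_x=1$ and $\|x\|<2$. Let $f(u)=B^{-4}x(u)\cos(Bu)$ and
$w=f''$, so that $\|w\|\le KB^{-2}$. For large $B$ we have $x\pm w\in\SA$ and
$(x\pm w)^\circ=x\pm w$. Over $[B-1,B+1]$ we have $|\widehat w|\ge B^{-2}/K$,
and $\widehat\psi_\la\ge c/2$ for the $\la$ associated to $\om=B$ by
(\ref{cover}). Thus $\|w\|_{-p}\ge B^{-2-p}/K$, and it is enough to prove that
\begin{equation}
\label{small}
\|C(x+w)-C(x-w)\|_{2,2}\le KB^{-4}.
\end{equation}

Since $\widehat x$ has a fast decay and $\widehat\psi$ vanishes to infinite
order at $0$,
\[
\sum_{\la\le\sqrt B}\|w\star\psi_\la\|^2
+\sum_{\la>\sqrt B}\|x\star\psi_\la\|^2=O(B^{-8}).
\]
Moreover $\|H(z+z')-Hz-Hz'\|\le2b_h\min(|z|,|z'|)$. It follows that
$U(x\pm w)=Ux+U(\pm w)+O(B^{-4})$ in norm. Since $C(\pm w)=O(B^{-4})$, the
difference in (\ref{small}) is $\Theta+\Theta^t+O(B^{-4})$, where $\Theta$ is
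the correlation matrix of $Uw-U(-w)$ with $Ux$. The identity
$\rho(a)-\rho(-a)=a$ gives
\[
\Theta(\la,\alpha,\la',\alpha')=\int\Real(e^{-i\alpha}f\star\psi_\la)''\,
\rho(g)\,du,\qquad g=\Real(e^{-i\alpha'}x\star\psi_{\la'}).
\]
By convexity of $\rho$, the distribution $\rho(g)''-1_{g>0}\,g''$ is a positive
measure. Its mass is $-\int_{g>0}g''$, so $\rho(g)''$ is a measure of total
variation at most $2\|g''\|_1$. Two integrations by parts give
\[
|\Theta(\la,\alpha,\la',\alpha')|\le
2\,\|f\star\psi_\la\|_\infty\,\|x''\star\psi_{\la'}\|_1 .
\]
Minkowski's inequality and (\ref{LP}) imply
$\sum_\la\|f\star\psi_\la\|_\infty^2\le K\|\widehat f\|_1^2\le KB^{-8}$. Since
$\psi$ has a primitive in the Schwartz class, we have
$\|x''\star\psi_{\la'}\|_1\le K\min(\la'^2,1/\la')$ for $\la'>0$, which is
square summable. The Hilbert-Schmidt norm of $\Theta$ is thus $O(B^{-4})$,
which proves (\ref{small}). $\Box$

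\subsection{Inversion Formula for Signals and Images}
\label{formula}

When $J=\infty$, the deformation of the plane waves disappears in the limit
$\nu\to0$. A limit of $\nu/|\nu|$ along a sequence $\nu\to0$ in $\Lambda$ is
called a coarse direction. The following theorem computes the Fourier
transform of $x^\circ$ along these directions.

\begin{theorem}
Let $J=\infty$, $\widehat h(1)\ne0$ and $\widehat h(k)\ne0$ for all even $k$.
Let $x,y\in\Ld(\R^d)$ have compact supports. If $\mu_x\neq0$ then
\begin{equation}
\label{invform}
\widehat\psi_\la(\om)\,\widehat{x^\circ}(\om)=
\lim\frac{c_x(\la,\nu,k)}{\psi_\nu(0)}
\end{equation}
along any sequence with $\nu\to0$, $k$ even and $k\nu\to\om$. Moreover,
$Cx=Cy$ implies that $y$ is a translation of $x$ in each of the following
cases.
\begin{enumerate}
\item[(i)] $d=1$, with no condition on the means.
\item[(ii)] $\mu_x\ne0$, and no non-zero homogeneous polynomial vanishes at
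all coarse directions.
\item[(iii)] $d=2$, $\mu_x\ne0$, the wavelets have $L\ge5$ fixed orientations
$\pi\ell/L$ for $-L/2<\ell\le L/2$, and $x,y$ are pixel images. This means
that they are finite sums $\sum_{n\in\Z^2}x_n\,\zeta(\cdot-n)$ and
$\sum_{n\in\Z^2}y_n\,\zeta(\cdot-n)$, for a compactly supported
$\zeta\in\Ld(\R^2)$.
\end{enumerate}
\end{theorem}

{\it Proof:} For each $u$, Lemma \ref{plane} gives
$E_\nu(X/\mu_X)(u)=O(|\nu|^2)$, whereas $k=O(|\nu|^{-1})$. Hence
$[Z_x(u)]^{-k}\to e^{-i\om\cdot u}$. Since $Z_x$ is uniformly bounded,
dominated convergence in (\ref{Zx}) proves (\ref{invform}).

Suppose that $Cx=Cy$ and $\mu_x\ne0$, and let $e$ be a coarse direction. Each
$\om\in\R e$ is a limit of such $k\nu$. If $\om\neq0$ then one
$\widehat\psi_\la$ is non-zero at $\om$ or $-\om$. If $\mu_y=0$ then
$\|y\star\psi_\nu\|_\infty=o(\psi_\nu(0))$, so all limits (\ref{invform})
vanish, which contradicts $\widehat{x^\circ}(0)\ne0$. Thus $\mu_y\ne0$, and
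$\widehat{x^\circ}=\widehat{y^\circ}$ over $\R e$.

In case (ii), each homogeneous term of the Taylor series of the entire
function $\widehat{x^\circ}-\widehat{y^\circ}$ vanishes at all coarse
directions. Hence $x^\circ=y^\circ$.

In case (iii), take $e=(\cos\frac\pi L,\sin\frac\pi L)$. The value at $\om=0$
gives $\mu_x=\mu_y$. Since $\widehat\zeta(0)\neq0$, by analyticity there is
$b\in\R$ such that
\[
\forall t\in\R~,\qquad
\sum_nx_n\exp(-it\,e\cdot n)=\sum_ny_n\exp(-it(e\cdot n+b)).
\]
For $L\ge5$, $\tan(\pi/L)$ is irrational \citep{Niven}, so
$n\mapsto e\cdot n$ is injective over $\Z^2$. Identifying exponentials gives
$b=e\cdot n_0$ for some $n_0\in\Z^2$, and $y_n=x_{n+n_0}$.

In case (i), $Cx=0$ only if $x=0$, so let $x\neq0$. Let $m\ge0$ be the order
of the zero of $\widehat x$ at $0$. Then $x=x_0^{(m)}$, where $x_0$ has a
compact support and $\mu_{x_0}\ne0$. We translate $x$ so that
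$\bar u_{x_0}=0$. We have
$x\star\psi_\nu=(i\nu)^m\,x_0\star\widetilde\psi_\nu$, where
$\widetilde\psi_\nu(u)=\nu\widetilde\psi(\nu u)$ and $\widetilde\psi$ has the
Fourier transform $\om^m\widehat\psi(\om)\ge0$, of centroid $\xi_m>0$. Lemma
\ref{plane} applies to $\widetilde\psi_\nu$, with $\xi_m\nu$ in place of
$\nu$. For $k\in4\Z$ and $k\,\xi_m\nu\to\om$, the proof of (\ref{invform})
gives
\[
\nu^{-m-1}\,c_x(\la,\nu,k)\ \longrightarrow\
\widetilde\psi(0)\,|\mu_{x_0}|\,\widehat\psi_\la(\om)\,\widehat x(\om).
\]
These limits are not all zero, and $c_x(\la,\nu,k)=O(\nu^{m+1})$ uniformly in
$k$. Thus $Cx$ determines $m$, and then $|\mu_{x_0}|\,x$. Integrating $m$
times gives $|\mu_{x_0}|\,x_0$, whose integral determines $\mu_{x_0}$ and
hence $x$. $\Box$

\medskip
Case (iii) covers the steerable wavelets of \citep{MZR} with $L\geq5$. Case
(ii) holds in two dimensions as soon as there are infinitely many coarse
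directions. For example, one may turn the $L$ steerable orientations by $j$
radians at the scale $2^j$. This preserves (\ref{LP}), because
$\sum_\ell\cos^{2L-2}(\theta-\pi\ell/L)$ is constant. We do not know whether
fixed orientations are sufficient for images which are not pixel images.

\section{Compressive Approximations}
\label{comp}

This section proves that few correlations are needed to approximate a
one-dimensional signal of bounded variation. Section \ref{select} selects
harmonics and Section \ref{recov} bounds the error. Low frequencies are fully
sampled and high frequencies are subsampled, as in variable density Fourier
sampling \citep{KW,ABK}.

\subsection{Selection of Harmonics}
\label{select}

We use the restricted isometry theorem of \citet{RV}, see also Chapter 12 of
\citep{FR}. For $2\le s\le N$, there is a matrix $\cal F$, proportional to a
list of at most $Ks\log^4N$ rows of the discrete Fourier matrix of size $N$,
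such that
\begin{equation}
\label{rip}
\tfrac12\|f\|_{\ell^2}^2\le\|{\cal F}f\|_{\ell^2}^2\le\tfrac32\|f\|_{\ell^2}^2
\end{equation}
for all $f\in\C^N$ having at most $s$ non-zero coordinates. The constant $K$
is absolute. A duality argument, which is classical in the theory of widths,
turns this into an approximation result.

\begin{lemma}
\label{dual}
For integers $2\le s\le n$, there is a set $\Gamma\subset[-2n,2n]$ of at most
$Ks\log^4n$ integers with the following property. For any $2\pi$ periodic
trigonometric polynomial $\Phi$ of degree at most $n$, there is a polynomial
$\Psi$ with frequencies in $\Gamma$ such that
$\|\Phi-\Psi\|_\infty\le K\sqrt{n/s}\,\|\Phi\|$.
\end{lemma}

{\it Proof:} Let $N=4n+1$ and let $\Gamma$ be the set of frequencies of
$\cal F$. If ${\cal F}f=0$, split $f$ into blocks $f_1,f_2,\dots$ of $s$
coordinates, by decreasing modulus. Then
$\sum_{i\ge2}\|f_i\|_{\ell^2}\le s^{-1/2}\|f\|_{\ell^1}$, and (\ref{rip}) gives
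$\|f_1\|_{\ell^2}\le\sqrt3\sum_{i\ge2}\|f_i\|_{\ell^2}$. Hence
$\|f\|_{\ell^2}\le3s^{-1/2}\|f\|_{\ell^1}$.

Over the grid $t_i=2\pi i/N$, the $\ell^\infty$ distance from $\Phi$ to the
polynomials with frequencies in $\Gamma$ is the supremum of
$|\sum_i\Phi(t_i)f(i)^*|$ over ${\cal F}f=0$ and $\|f\|_{\ell^1}\le1$. One such
polynomial $\Psi_0$ therefore satisfies
$\max_i|(\Phi-\Psi_0)(t_i)|\le K\sqrt{n/s}\,\|\Phi\|$.

Let $V=2V_{2n}-V_n$, where $V_n\ge0$ is the Fej\'er kernel with coefficients
$\max(1-|k|/n,0)$. The map $f\mapsto N^{-1}\sum_if(t_i)V(\cdot-t_i)$ has a norm
at most $3$ from $\ell^\infty$ to ${\bf L}^\infty$. It multiplies $e^{ikt}$ by
$\widehat V(k)$ for $|k|\le2n$, and $\widehat V(k)=1$ for $|k|\le n$. It thus
preserves $\Phi$ and maps $\Psi_0$ to a suitable $\Psi$. $\Box$

\subsection{Recovery of Bounded Variation Signals}
\label{recov}

Let $\BA$ be the set of $x\in\SA$ with $\mu_x=1$ and a total variation over
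$\R$ at most $A$. For these signals $x^\circ$ is a translation of $x$. In the
following theorem, the maximum scale does not increase with the number of
measurements.

\begin{theorem}
Under the hypotheses of Theorem \ref{main}, there is $K$ with the following
property. For each $P\ge2$ there is a fixed set of at most $P$ entries of
$\widehat C$ such that any $x,y\in\BA$ having the same values over these
entries satisfy
\[
\|x^\circ-y^\circ\|\le K\,\frac{\log^5P}{P}.
\]
\end{theorem}

{\it Proof:} We fix $R$ and $\nu$ as in the proof of Theorem \ref{main}, and
constants may now depend on them. Let $\vartheta$ be the Schwartz primitive
of $\psi$. Then $X\star\psi_\la=X'\star\vartheta(\la\,\cdot)$, where $X'$ is a
measure of total variation at most $A$ supported in $[-T,T]$. The same holds
for $Y$, so for $\la\ge1$
\begin{equation}
\label{bv}
\|g_\la\|_1\le K\la^{-1},\qquad\ell_\la\le K\la^{-1},\qquad
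\|g_\la\|\le K\la^{-1/2}.
\end{equation}
The last term of (\ref{key}) is thus at most $\min(1/2,K/\la)\,\|v\|_{-2}$.

Let $s$ be a large integer. For $1\le\la\le s$ we keep all entries
(\ref{entries}) with $k$ even and $|k\nu|\le M\la$, and we take $\Psi=\Phi$.
For $s<\la\le s^2$ we apply Lemma \ref{dual} in the variable $-2\nu t$, with
$n=\lceil M\la/\nu\rceil$, and keep the entries with $k\in2\Gamma$. This
selects at most $Ks\log^5s$ entries, independently of $x$ and $y$.

In the second range, (\ref{Phinorm}) provides a $\Psi$ with
$\|\Psi-\Phi\|_\infty\le K\la^{-3/2}s^{-1/2}$. Bernstein's inequality then
gives $\|\Psi-\Phi\|_{{\bf C}^1}\le K(\la s)^{-1/2}\le1$. In both ranges
$D_\la(\Psi)=0$, so (\ref{key}) and (\ref{bv}) imply
\begin{equation}
\label{two}
\|g_\la\|\le K(\la s)^{-1/2}\,1_{\la>s}+\min(\la^2/2,K\la)\,\|v\|_{-2}
\qquad\mbox{for $1\le\la\le s^2$}.
\end{equation}
For $\la>s^2$, (\ref{bv}) gives $\la^{-2}\|g_\la\|\le Ks^{-5}$. Dividing
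(\ref{two}) by $\la^2$, we obtain $\|v\|_{-2}\le Ks^{-3}+\|v\|_{-2}/2$ and
hence $\|v\|_{-2}\le Ks^{-3}$. We insert this bound back in (\ref{two}), and
use (\ref{bv}) for $\la>s^2$. Summing the geometric series gives
$\sum_{\la\ge1}\|g_\la\|^2\le Ks^{-2}$, so $\|v\|\le K/s$ by (\ref{band}).

For large $P$ we take for $s$ the integer part of a small multiple of
$P/\log^5P$. Small values of $P$ are covered by increasing $K$, since $\BA$
is bounded. $\Box$

\paragraph{Optimality}
No set of $P$ continuous real measurements has a better rate than $1/P$. This
follows from the antipodal argument of \citet{DHM}. Let $x=1_{[-1/2,1/2]}$,
and divide its support into $2P+4$ equal cells. The even step functions $w$
over these cells with $\mu_w=0$ form a space of dimension $P+1$. Their total
variation is at most $(4P+8)\|w\|$. If $\|w\|=(4P+8)^{-1}$ then
$x\pm w\in\BA$ and $(x\pm w)^\circ=x\pm w$. By the Borsuk-Ulam theorem, $x+w$
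and $x-w$ have the same measurements for one such $w$, and their distance is
$(2P+4)^{-1}$.

Fixed harmonic correlations thus reach, up to logarithms, the rate of
adaptive wavelet approximations over this class. The bound applies to every
signal of $\BA$ which matches the selected correlations. Whether a gradient
descent such as the one of \citep{MZR} finds such a signal remains an open
question.

\end{document}
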